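# Hölder functionals with prescribed subgradients

Claude

*Autonomous unpublished manuscript*

We determine which fields of functionals on a separable Banach space coincide, outside a σ-directionally porous set, with the directional α-Hölder derivative of a locally Hölder functional, $0<\alpha<1$. They are the locally bounded fields which, outside such a set, are subadditive and positively homogeneous of degree α in the direction and are countable infima of lower semicontinuous functions in the point. This also describes the Hölder subgradients of Khanh and Luan.

A further restriction appears when the derivative is required to be uniform in the direction. In a separable space of type greater than 1, a continuous subadditive functional, positively homogeneous of degree α, is the uniform derivative of some Hölder functional outside a σ-directionally porous set if it is weakly sequentially lower semicontinuous. Otherwise it can be a uniform derivative only on a Haar null set.

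## 1. Introduction

To treat optimization problems whose data are only Hölder of degree α, Khanh and Luan [12] introduced the directional derivative

$$f_\alpha(x;v)=\limsup_{\lambda\downarrow0}\frac{f(x+\lambda v)-f(x)}{\lambda^\alpha}$$

and the α-subgradient $\partial_\alpha f(x)$, which consists of the continuous odd minorants of $f_\alpha(x;\cdot)$ that are positively homogeneous of degree α. They observed that $\partial_\alpha f(x)$ is nonempty if $f_\alpha(x;\cdot)$ happens to be subadditive. At a single point there is no such restriction, since every homogeneous Hölder functional is its own derivative at the origin. We ask: *what can $f_\alpha(x;\cdot)$ and $\partial_\alpha f(x)$ be at almost every point?*

For $\alpha=1$ the subject is classical. Rademacher's theorem makes the derivative linear almost everywhere. Preiss and Zajíček [13] and Ioffe [8] showed that linearity and convexity properties of directional derivatives hold outside σ-directionally porous sets. In the opposite direction, Alberti [1] prescribed gradients outside sets of small measure, Marchese and Schioppa [10] did the same for blow-ups, and Borwein, Moors and Wang [4] prescribed generalized gradients. A bounded field of linear functionals, however, is in general not the derivative of a Lipschitz function almost everywhere.

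For $\alpha<1$ the quotient above may oscillate at every point, as in the Weierstrass functions studied by Hardy [7]. Llorente and Nicolau [9] estimated this oscillation. The closest result to ours is due to Mozolyako and Nicolau [11, Theorem 2]. They constructed a Hölder function on the line whose right-hand quotient has positive upper limit and zero lower limit almost everywhere. We know of no description of all the possible derivatives, even on the line.

Theorem 2.6 gives such a description in every separable Banach space. Outside a σ-directionally porous set $f_\alpha(x;\cdot)$ is subadditive. This part adapts the method of [13], [8]. The main point is the converse. Every bounded field of subadditive homogeneous functionals which satisfies a necessary descriptive condition is a derivative, with an exceptional set of the same kind and with no loss in the Hölder constant. No integrability condition arises. If Lebesgue null or Gaussian null exceptions are allowed, the descriptive condition reduces to measurability. The example of [11] corresponds to a single constant field on $\mathbf R$.

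Section 3 treats the Fréchet form of the question for continuous fields in spaces of type greater than 1. Here weak sequential lower semicontinuity is exactly the additional condition (Theorem 3.4). It has no counterpart for $\alpha=1$, where it follows from convexity. Section 4 draws consequences for optimality conditions.

## 2. Functionals with prescribed Hölder derivatives

In what follows $X\ne\{0\}$ is a real separable Banach space and $0<\alpha<1$. "Hölder" means Hölder of degree α, and $[f]$ is the least Hölder constant of $f$. "Homogeneous" means positively homogeneous of degree α. We write $d(x,E)$ for the distance to $E$, with $d(x,\emptyset)=\infty$, and l.s.c. for lower semicontinuous. If $f$ is Hölder near $x$ with constant $K$, then $f_\alpha(x;\cdot)$ is homogeneous and Hölder with constant $K$.

A set $E$ is *porous at $x$ in the direction $u$* if $\limsup_{\lambda\downarrow0}d(x+\lambda u,E)/\lambda>0$. It is *directionally porous* if at each of its points it is porous in some direction. Countable unions of such sets are called σ-directionally porous. For brevity we call them *negligible*. Negligible sets are of the first category, null for every nondegenerate Gaussian measure, and Haar null [3, Chapter 6].

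A *gauge* is a subadditive homogeneous functional $q$ such that $q(v)\le K\|v\|^\alpha$ for some $K>0$. Let $P_K$ be the set of gauges with a given bound $K$. Let $P_K^w$ consist of those members of $P_K$ which are weakly l.s.c. on every bounded set. Each $q\in P_K$ satisfies $[q]\le K$. It is also nonnegative, since $2^\alpha q(v)=q(2v)\le2q(v)$ (cf. [12, Lemma 2.3]).

PROPOSITION 2.1. *Let $f$ be locally Hölder. For all $x$ outside a negligible set, $f_\alpha(x;\cdot)$ is a gauge and*

$$(-f)_\alpha(x;v)=f_\alpha(x;-v)\quad\text{for all }v\in X.\tag{1}$$

Proof. Let $D\subset X$ be countable and dense. For $v\in D$, rational $c$ and $m\in\mathbf N$ put

$$E(v,c,m)=\{y:\ f(y+\lambda v)-f(y)\le c\lambda^\alpha\ \text{ for }0<\lambda<1/m\}.$$

The points of $E(v,c,m)$ at which it is porous in some direction form a directionally porous set. Let $N$ be the union of these sets. We claim that for $x\notin N$ and $u,v\in X$,

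$$\limsup_{\lambda\downarrow0}\frac{f(x+\lambda u+\lambda v)-f(x+\lambda u)}{\lambda^\alpha}\le f_\alpha(x;v).\tag{2}$$

Both sides are continuous in $v$, so we may take $v\in D$. If $c>f_\alpha(x;v)$ is rational, then $x\in E(v,c,m)$ for some $m$. Since $x\notin N$, there are $y_\lambda\in E(v,c,m)$ with $\|y_\lambda-x-\lambda u\|=o(\lambda)$. The numerator in (2) differs from $f(y_\lambda+\lambda v)-f(y_\lambda)$ by $o(\lambda^\alpha)$. Hence the left side is at most $c$, which proves (2).

Subadditivity follows from (2) at once. Taking $u=-v$ gives $(-f)_\alpha(x;-v)\le f_\alpha(x;v)$. The same argument for $-f$ gives the reverse inequality outside another negligible set. ■

REMARK 2.2. No smaller σ-ideal can serve in Proposition 2.1. Let $E\neq\emptyset$ be directionally porous and $f=d(\cdot,E)^\alpha$. At each $x\in E$ there is $u$ with $f_\alpha(x;u)>0\ge(-f)_\alpha(x;-u)$, so (1) fails.

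The converse requires two lemmas.

LEMMA 2.3. *Every $q\in P_K$ agrees on a given finite dimensional subspace $V$ with a member of $P_K^w$.*

Proof. Put $\tilde q(x)=\min_{v\in V}\,(q(v)+K\|x-v\|^\alpha)$. Then $\tilde q\in P_K$ and $\tilde q=q$ on $V$. For $\|x\|\le R$ the minimum may be restricted to the compact set $\{v\in V:\|v\|\le2R\}$. The expression minimized is jointly l.s.c. for the weak topology in $x$ and the norm topology in $v$. So $\tilde q$ is weakly l.s.c. on the ball of radius $R$. ■

LEMMA 2.4. *Let $q\in P_K^w$, $\|w\|=1$ and $\varepsilon>0$. There are a bounded Lipschitz functional $g$ and a compact set $C\subset X$ such that*

(i) $[g]<K$;

(ii) $g(x+v)-g(x)\le q(v)+\varepsilon\|v\|^\alpha$ *for all $x,v\in X$;*

(iii) *for every $x\in X$ there is $u\in C$ with $g(x+u+w)-g(x+u)\ge q(w)-\varepsilon$.*

Proof. Choose $t\in(0,1)$ with $tK\le\varepsilon$ and put $q_1=(1-t)q+tK\|\cdot\|^\alpha$. Then $q_1\in P_K^w$ and $q\le q_1\le q+\varepsilon\|\cdot\|^\alpha$. The set $\{q_1\le q(w)-\varepsilon/2\}$ is bounded, hence weakly closed, and it does not contain $w$. So it misses $w+Y$ for some proper closed subspace $Y$ of finite codimension.

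Let $T:X\to Z=X/Y$ be the quotient map and $\rho(z)=\inf\{q_1(x):Tx=z\}$. Then $\rho$ is subadditive, and

$$tK\|z\|^\alpha\le\rho(z)\le K\|z\|^\alpha,\qquad \rho(Tw)\ge q(w)-\varepsilon/2 .$$

Choose a lattice $\Lambda\subset Z$ of full rank whose nonzero elements are so long that $\rho(Tw-l)\ge\rho(Tw)$ for all $l\in\Lambda$. The Λ-periodic function $\gamma_0(z)=\min_{l\in\Lambda}\rho(z-l)$ satisfies

$$\gamma_0(0)=0,\qquad\gamma_0(Tw)=\rho(Tw),\qquad\gamma_0(z+z')-\gamma_0(z)\le\rho(z').$$

Convolve $\gamma_0$ with a smooth probability density supported near $0$, and multiply by a number $\theta<1$ close to 1. We obtain a smooth Λ-periodic function $\gamma$ with

$$\gamma(z+z')-\gamma(z)\le\theta\rho(z'),\qquad\gamma(Tw)-\gamma(0)\ge q(w)-\varepsilon .$$

Since $\rho(Tv)\le q_1(v)$, the functional $g=\gamma\circ T$ satisfies (i) and (ii). Take a compact $C$ with $T(C)+\Lambda=Z$. For each $x$ there is $u\in C$ with $T(x+u)\in\Lambda$, and (iii) follows. ■

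We now add such functionals at widely separated scales, a device used also in [10], [11]. Each must be repeated infinitely often, so that the points which it never serves form a porous set. Yet its error ε must not persist in the limit. We therefore switch it off gradually at the points which it has already served.

PROPOSITION 2.5. *For $k=1,2,\dots$ let $O_k\subset X$ be open, $q_k\in P_K^w$ and $\|w_k\|=1$. Put $I(x)=\{k:x\in O_k\}$. There are $f$ with $[f]\le K$ and a negligible set $N$ such that every $x\notin N$ has the following properties.*

a) *For every $n$ and all sufficiently small $h\in X$,*

$$f(x+h)-f(x)\le\sup\{q_k(h):k\in I(x),\ k\ge n\}+\frac2n\|h\|^\alpha ,$$

*where $\sup\emptyset=0$.*

b) *For every $k\in I(x)$ there is $\lambda\in(0,1/k]$ with*

$$f(x+\lambda w_k)-f(x)\ge(q_k(w_k)-3/k)\lambda^\alpha .$$

Proof. 1. *Construction.* Let $g_k$ and $C_k$ be given by Lemma 2.4 for $q_k$, $w_k$ and $\varepsilon=1/k$. Put $M_k=\sup|g_k|$ and

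$$U_k=\{y:\ g_k(y+w_k)-g_k(y)>q_k(w_k)-2/k\}.$$

This set is open. Since $g_k$ is Lipschitz, there is $\eta_k>0$ such that

$$\text{for every }y\in X\text{ there is }u\in C_k\text{ with }B(y+u,\eta_k)\subset U_k.\tag{3}$$

Fix a sequence $k(j)\le j$ which takes every positive integer value infinitely often, and put $\varepsilon_j=\min\{1/j,\ K-[g_{k(j)}]\}>0$.

Starting from $s_0=\infty$, we define inductively positive numbers $r_j,s_j$, open sets $H_j$ and functionals $f_j$. At step $j$ write $k=k(j)$ and set

$$A_j=X\setminus\bigcup\{H_i:\ i<j,\ k(i)=k\},$$

$$\chi_j(x)=\min\{1,\ j\,d(x,X\setminus O_k)\}\cdot\max\{0,\ 1-j\,d(x,A_j)\}.$$

The functional $\chi_j$ is Lipschitz with values in $[0,1]$, so $[\chi_j]<\infty$. Choose $r_j\le\min\{1/j,s_{j-1}\}$ so small that

$$[\chi_j]M_kr_j^\alpha\le\varepsilon_j/3,\qquad 2M_kr_j^\alpha\le2^{-j}\varepsilon_is_i^\alpha/3\quad(1\le i<j).\tag{4}$$

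Put

$$f_j(x)=\chi_j(x)\,r_j^\alpha g_k(x/r_j),\qquad H_j=\{x:\ d(x,X\setminus O_k)>1/j,\ \ x/r_j\in U_k\}.$$

Finally choose $s_j<r_j$ such that

$$\operatorname{Lip}(f_1+\dots+f_j)\,s_j^{1-\alpha}\le\varepsilon_{j+1}/3.\tag{5}$$

By (4) the series $f=\sum f_j$ converges uniformly.

2. *Increments.* Every $h\ne0$ satisfies $s_j<\|h\|\le s_{j-1}$ for exactly one $j$. For this $j$, for $k=k(j)$ and for all $x$,

$$\Big|f(x+h)-f(x)-\chi_j(x)\,r_j^\alpha\Big(g_k\Big(\frac{x+h}{r_j}\Big)-g_k\Big(\frac x{r_j}\Big)\Big)\Big|\le\varepsilon_j\|h\|^\alpha.\tag{6}$$

Indeed, there are three errors, each at most $\varepsilon_j\|h\|^\alpha/3$. The earlier terms are controlled by (5), the variation of $\chi_j$ by the first inequality in (4), and the later terms by the second. Since $[g_k]+\varepsilon_j\le K$, (6) gives $[f]\le K$.

3. *The exceptional set.* Let $N_k=O_k\setminus\bigcup_{k(j)=k}H_j$ and $x\in N_k$. For each $j$ with $k(j)=k$, let $u_j\in C_k$ be given by (3) for $y=x/r_j$. Since $O_k$ is open, $B(x+r_ju_j,\eta_kr_j)\subset H_j$ for large $j$. Along a subsequence $u_j\to u$, and then $d(x+r_ju,N_k)\ge\eta_kr_j/2$ for large $j$ in it. So $N_k$ is directionally porous, and $N=\bigcup N_k$ is negligible.

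4. *Proof of* a). Let $x\notin N$. For each $k$, only finitely many $j$ with $k(j)=k$ have $\chi_j(x)\ne0$. This is clear if $x\notin O_k$. Otherwise $x\in H_i$ for some $i$ with $k(i)=k$, and it follows from $d(x,A_j)\ge d(x,X\setminus H_i)>0$ for all later $j$ with $k(j)=k$.

Hence, given $n$, for all large $j$ we have $\varepsilon_j\le1/n$, and $\chi_j(x)\ne0$ implies $k(j)\in I(x)$ and $k(j)\ge n$. Now a) follows from (6), Lemma 2.4 (ii) and $q_k\ge0$.

5. *Proof of* b). Let $x\notin N$ and $k\in I(x)$. Take the first $j$ with $k(j)=k$ and $x\in H_j$. Then $x\in A_j$ and $\chi_j(x)=1$. Apply (6) to $h=r_jw_k$. Since $x/r_j\in U_k$ and $r_j,\varepsilon_j\le1/j\le1/k$, we obtain b) with $\lambda=r_j$. ■

Fix a sequence $(v_i)$ dense in the unit sphere. We can now prove the main result.

THEOREM 2.6. *Let $\Omega\subset X$ be any set, $p:\Omega\times X\to\mathbf R$ and $K>0$. The following are equivalent.*

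a) *There is $f:X\to\mathbf R$ with $[f]\le K$ such that $f_\alpha(x;\cdot)=p(x,\cdot)$ for all $x\in\Omega$ outside a negligible set.*

b) *There is $G\subset\Omega$, with $\Omega\setminus G$ negligible, such that*

(i) *$p(x,\cdot)\in P_K$ for every $x\in G$;*

(ii) *each $p(\cdot,v_i)$ agrees on $G$ with the infimum of a sequence of l.s.c. functions $X\to(-\infty,\infty]$.*

*The equivalence also holds for locally Hölder $f$, if $K$ in* (i) *is replaced by some positive function $K(x)$ which is locally bounded on $X$.*

Proof. Assume a). Proposition 2.1 gives (i). Moreover

$$f_\alpha(x;v)=\inf_n\ \sup_{0<\lambda<1/n}\lambda^{-\alpha}\big(f(x+\lambda v)-f(x)\big),$$

and each supremum is l.s.c. in $x$. This gives (ii).

Assume b). Write $p(x,v_i)=\inf_nu_{i,n}(x)$ on $G$, where the $u_{i,n}$ are l.s.c. Taking finite minima, we may suppose that they decrease in $n$. The vectors $(q(v_1),\dots,q(v_n))$, $q\in P_K$, lie in $[0,K]^n$. So by Lemma 2.3 there is a finite set $Q_n\subset P_K^w$ such that each member of $P_K$ differs from some member of $Q_n$ by less than $1/n$ at all of $v_1,\dots,v_n$.

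List the triples $(n,q,i)$ with $q\in Q_n$ and $i\le n$ in a sequence $(n_k,q_k,i_k)$. Then $n_k\to\infty$. Apply Proposition 2.5 with $w_k=v_{i_k}$ and the open sets

$$O_k=\{x:\ q_k(v_l)<u_{l,n_k}(x)+1/n_k\ \text{ for all }l\le n_k\}.$$

Fix $x\in G\setminus N$ and $i$. If $k\in I(x)$ and $n_k\ge n\ge i$, then $q_k(v_i)\le u_{i,n}(x)+1/n$. So part a) of that proposition gives $f_\alpha(x;v_i)\le p(x,v_i)$.

Conversely, for $n\ge i$ choose $q\in Q_n$ which approximates $p(x,\cdot)$ as above. The index $k$ of $(n,q,i)$ belongs to $I(x)$, tends to infinity with $n$, and satisfies $q_k(w_k)>p(x,v_i)-1/n$. So part b) gives $f_\alpha(x;v_i)\ge p(x,v_i)$. By continuity and homogeneity, $f_\alpha(x;\cdot)=p(x,\cdot)$.

In the local case necessity is proved in the same way. For sufficiency, a locally finite Lipschitz partition of unity provides a locally Lipschitz $\omega$ with $\omega(x)\ge K(x)$. The field $p(x,v)/\omega(x)$ satisfies b) with constant 1. Let $\tilde f$ correspond to it. Since $\alpha<1$, we have $(\omega\tilde f)_\alpha(x;v)=\omega(x)\tilde f_\alpha(x;v)$, so $f=\omega\tilde f$ is as required. ■

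Where $f_\alpha(x;\cdot)$ is a gauge, $\partial_\alpha f(x)$ contains $0$, and its support functional is $f_\alpha(x;\cdot)$ by [12, Theorem 2.10]. Each of the two objects then determines the other. So Theorem 2.6 also describes all the multifunctions $\partial_\alpha f$ up to negligible sets.

Condition (ii) holds whenever $p(\cdot,v_i)$ is a pointwise limit of continuous functions $p_m$, because the limit equals $\inf_n\sup_{m\ge n}p_m$. In particular, **every gauge is the derivative of a Hölder functional at all points outside a negligible set.** For a nonzero gauge the exceptional set must be dense. Indeed, Ekeland's principle [6], applied to $-f$ on small closed balls, gives a dense set of points $x$ near which $f(y)-f(x)\le L_x\|y-x\|$. At these points $f_\alpha(x;\cdot)\le0$.

COROLLARY 2.7. *Let μ be Lebesgue measure on $X=\mathbf R^n$, or a nondegenerate Gaussian measure on $X$. A field $p$ coincides μ-almost everywhere with the derivative of some $f$ with $[f]\le K$ if and only if each $p(\cdot,v)$ is μ-measurable and $p(x,\cdot)\in P_K$ for μ-almost all $x$.*

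Proof. Negligible sets are μ-null and $f_\alpha(\cdot;v)$ is Borel, which gives necessity. Conversely, there is a set Ω of full measure on which $p(x,\cdot)\in P_K$ and each $p(\cdot,v_i)$ is a pointwise limit of continuous functions on $X$. Apply Theorem 2.6 to Ω. ■

EXAMPLE 2.8. The gauges on $\mathbf R$ are the functions $at_+^\alpha+bt_-^\alpha$ with $a,b\ge0$. By Corollary 2.7 and (1), there is a Hölder $f$ with

$$\limsup_{\lambda\downarrow0}\frac{f(x+\lambda)-f(x)}{\lambda^\alpha}=a(x),\qquad\liminf_{\lambda\downarrow0}\frac{f(x+\lambda)-f(x)}{\lambda^\alpha}=-b(x)$$

almost everywhere if and only if $a$ and $b$ are nonnegative elements of $L^\infty(\mathbf R)$. For $a=1$, $b=0$, Theorem 2.6 gives the example of [11] with an exact upper limit and a σ-porous exceptional set.

EXAMPLE 2.9. In higher dimensions gauges need not resemble powers of convex functionals. Put $\kappa=(1-\alpha)/2$, and let ψ be *any* homogeneous functional with $[\psi]\le\kappa$. Then $q=\|\cdot\|^\alpha+\psi$ is a gauge. Indeed, for $0<\|v\|\le\|u\|$,

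$$q(u+v)-q(u)\le\alpha\|u\|^{\alpha-1}\|v\|+\kappa\|v\|^\alpha\le(1-\kappa)\|v\|^\alpha\le q(v).$$

## 3. Uniform Hölder derivatives

DEFINITION 3.1. A functional $q$ is the *uniform derivative* of $f$ at $x$ if $q=f_\alpha(x;\cdot)$ and

$$f(x+h)-f(x)\le q(h)+o(\|h\|^\alpha)\quad\text{as }h\to0 .$$

For locally Hölder $f$ in finite dimensions the estimate is automatic, by compactness of the sphere.

In this section $X$ has *type* $\tau>1$. This means that the mean of $\|\sum\pm x_k\|$ over all signs is at most $C(\sum\|x_k\|^\tau)^{1/\tau}$ for every finite family $(x_k)$. Hilbert spaces and the spaces $L^r$, $1<r<\infty$, have this property. Such a space contains no isomorphic copy of $\ell_1$. We use the following known facts.

* In a separable Banach space without a copy of $\ell_1$, every bounded weakly sequentially closed set is weakly closed (Rosenthal [14]).
* A weakly null sequence $(z_k)$ with $\inf\|z_k\|>0$ has a subsequence with a 2-unconditional spreading model (Brunel and Sucheston [5], see also [2]). In particular, for every $n$ there are $n$ terms for which the norms $\|\sum\pm z_k\|$, over all choices of signs, differ by a factor of at most 3.
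* A set is *Haar null* if it lies in a Borel set all of whose translates are null for one Borel probability measure. Such sets form a σ-ideal and have empty interior [3, Chapter 6].

LEMMA 3.2. *Let $z_k\to0$ weakly, and let $F_1,F_2$ be Hölder functionals. Put*

$$D_\lambda(x)=\inf_k\sum_{i=1}^2|F_i(x+\lambda z_k)-F_i(x)| .$$

*Then $D_\lambda(x)=o(\lambda^\alpha)$ as $\lambda\downarrow0$, for all $x$ outside a Haar null set.*

Proof. If $\inf\|z_k\|=0$, then $D_\lambda=0$. Otherwise the second fact and the type inequality give sets $S_j$ of $2^j$ indices, $j\geq 1$, with

$$\max_\pm\Big\|\sum_{k\in S_j}\pm z_k\Big\|\le C_1\,2^{j/\tau}.\tag{7}$$

Let $R=\sup\|z_k\|$. Let $t_{jk}$ be independent random variables, uniform on $[0,4^{-j}]$, and let ν be the distribution of the absolutely convergent series $\sum_j\sum_{k\in S_j}t_{jk}z_k$.

Let $8^{-j-1}<\lambda\le8^{-j}$, and consider first an $L$-Lipschitz functional $g$. Fixing the variables whose first index is not $j$, we obtain a Lipschitz function

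$$\Phi(t)=g\Big(a+\sum_{k\in S_j}t_kz_k\Big),\qquad t\in\mathbf R^{S_j}.$$

At its points of differentiability $|\partial_k\Phi|\le LR$, and $\sum_k|\partial_k\Phi|\le C_1L2^{j/\tau}$ by (7). Shifting the cube $[0,4^{-j}]^{S_j}$ by at most λ in the $k$-th coordinate changes the mean of $|\partial_k\Phi|$ by at most $LR\lambda4^j\le LR2^{-j}$. Write each increment as the integral of a partial derivative and use Fubini's theorem. This gives

$$\int2^{-j}\sum_{k\in S_j}|g(x+\lambda z_k)-g(x)|\,d\nu(x)\le L\lambda\big(C_12^{-j(1-1/\tau)}+R2^{-j}\big)\le C_2L\lambda^{1+\beta},\tag{8}$$

where $\beta=(1-1/\tau)/3>0$.

Now let $[F_1],[F_2]\le K$ with $K>0$. Put $\delta=\lambda^{1+\beta}$ and $L=K\delta^{\alpha-1}$. The functionals $g_i(x)=\inf_y(F_i(y)+L\|x-y\|)$ are $L$-Lipschitz, and

$$0\le F_i-g_i\le\sup_{t\ge0}(Kt^\alpha-Lt)\le K\delta^\alpha .$$

An infimum does not exceed an average, so (8) yields

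$$\int D_\lambda\,d\nu\le C_3\delta^\alpha=C_3\lambda^{\alpha+\alpha\beta},$$

with $C_3$ independent of λ.

For $\lambda_n=n^{-2/(\alpha\beta)}$ the integrals of $\lambda_n^{-\alpha}D_{\lambda_n}$ are therefore summable, and $\lambda_n^{-\alpha}D_{\lambda_n}\to0$ ν-almost everywhere. Since $\lambda_{n+1}/\lambda_n\to1$ and $|D_\lambda-D_{\lambda'}|\le2KR^\alpha|\lambda-\lambda'|^\alpha$, the same holds as $\lambda\downarrow0$.

The set where this fails is Borel, because $D_\lambda(x)$ is continuous in $(x,\lambda)$. The measure ν does not depend on $F_1,F_2$. Applying the result to their translates, we see that every translate of this set is ν-null. ■

PROPOSITION 3.3. *Let $f$ be locally Hölder and $w_k\to w$ weakly. Outside a Haar null set, every point $x$ at which $f$ has a uniform derivative satisfies*

$$f_\alpha(x;w)\le\sup_kf_\alpha(x;w_k).$$

Proof. Cover $X$ by countably many open balls on which $f$ is Hölder, and extend each restriction to a Hölder functional on $X$. This reduces the proof to the case $[f]\le K$. For rational $c$ and $m\in\mathbf N$ consider

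$$E=\{y:\ f(y+\lambda w_k)-f(y)\le c\lambda^\alpha\ \text{ for all }k\text{ and }0<\lambda<1/m\}.$$

For each nonempty $E$ apply Lemma 3.2 to $z_k=w-w_k$, $F_1=f$ and $F_2=d(\cdot,E)^\alpha$. Discard the countably many exceptional sets.

Let $f$ have a uniform derivative at a remaining point $x$, and let $c>\sup_kf_\alpha(x;w_k)$ be rational. Since $(w_k)$ is bounded, uniformity gives $x\in E$ for some $m$. For every $y\in X$, every $k$ and $0<\lambda<1/m$, comparison with points of $E$ shows that

$$f(y+\lambda w_k)-f(y)\le c\lambda^\alpha+2Kd(y,E)^\alpha .$$

Taking $y=x+\lambda z_k$ we get

$$f(x+\lambda w)-f(x)\le c\lambda^\alpha+2Kd(x+\lambda z_k,E)^\alpha+|f(x+\lambda z_k)-f(x)| .$$

Since $F_2(x)=0$, the infimum of the right side over $k$ is $c\lambda^\alpha+o(\lambda^\alpha)$. Hence $f_\alpha(x;w)\le c$. ■

Call $p:X\times X\to\mathbf R$ a *continuous field with bound $K$* if each $p(x,\cdot)$ is homogeneous, $|p(x,v)|\le K\|v\|^\alpha$, and $\sup_{\|v\|\le1}|p(y,v)-p(x,v)|\to0$ as $y\to x$.

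THEOREM 3.4. *Let $X$ be a separable Banach space of type greater than 1, and let $p$ be a continuous field with bound $K>0$.*

a) *If every $p(x,\cdot)$ is a weakly sequentially l.s.c. gauge, there is $f$ with $[f]\le K$ whose uniform derivative at $x$ is $p(x,\cdot)$ for all $x$ outside a negligible set.*

b) *For every locally Hölder $f$, the points $x$ at which $p(x,\cdot)$ is the uniform derivative of $f$, but is not a weakly sequentially l.s.c. gauge, form a Haar null set.*

Proof.

a) Rosenthal's theorem, applied to the intersections of sublevel sets with closed balls, gives $p(x,\cdot)\in P_K^w$. For each $n$ choose a countable locally finite cover of $X$ by nonempty open sets $W_{n,m}$ such that

$$|p(y,v)-p(y',v)|\le\|v\|^\alpha/n\quad\text{for }y,y'\in W_{n,m}.$$

Pick $x_{n,m}\in W_{n,m}$, and list the triples $(n,m,i)$ with $i\le n$ in a sequence. If the $k$-th triple is $(n,m,i)$, put $O_k=W_{n,m}$, $q_k=p(x_{n,m},\cdot)$ and $w_k=v_i$. Let $f$ and $N$ be given by Proposition 2.5, and let $x\notin N$.

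Each $n$ contributes only finitely many indices to $I(x)$. So $q_k\to p(x,\cdot)$ uniformly on the unit ball as $k\to\infty$ in $I(x)$. Part a) of Proposition 2.5 now gives

$$f(x+h)-f(x)\le p(x,h)+o(\|h\|^\alpha).$$

Each $v_i$ equals $w_k$ for infinitely many $k\in I(x)$, so part b) gives $f_\alpha(x;v_i)\ge p(x,v_i)$. Thus $p(x,\cdot)$ is the uniform derivative.

b) The points at which the derivative is not a gauge are covered by Proposition 2.1. Suppose that $p(x_0,\cdot)$ is not weakly sequentially l.s.c. Then there is a weakly convergent sequence $w_k\to w$ with $\sup_kp(x_0,w_k)<p(x_0,w)$. The sequence is bounded, so this inequality persists in a neighbourhood of $x_0$. By Proposition 3.3, the points of that neighbourhood at which $p(x,\cdot)$ is the uniform derivative form a Haar null set. Countably many such neighbourhoods cover all the points $x_0$. ■

For a constant field $q$ we obtain an alternative. Either $q$ is the uniform derivative of some Hölder functional outside a negligible set, or every locally Hölder functional has uniform derivative $q$ only on a Haar null set. Both cases occur among gauges.

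EXAMPLE 3.5. Let $(e_k)_{k\ge0}$ be an orthonormal basis of a Hilbert space, and let $\Pi$ be the orthogonal projection onto $e_0^\perp$. By Example 2.9,

$$q_\pm(v)=\|v\|^\alpha\pm\kappa\|\Pi v\|^\alpha$$

are gauges. By Theorem 2.6 each is a derivative outside a negligible set. Since $q_+$ is weakly l.s.c., it is even a uniform derivative outside such a set. But for small $t>0$ and all $k\ge1$,

$$q_-(e_0+te_k)=(1+t^2)^{\alpha/2}-\kappa t^\alpha<1=q_-(e_0).$$

So $q_-$ can be a uniform derivative only on a Haar null set.

Part a) of Theorem 3.4 uses only the absence of $\ell_1$. We do not know whether the type assumption can be dropped from part b).

## 4. Applications in optimization

Consider the minimization of a locally Hölder functional $g_0$ on a separable Banach space, possibly under constraints, with $0<\alpha<1$. The multiplier rule [12, Theorem 3.2] assumes that the subgradients of the data are upper Hausdorff semicontinuous at a solution $\bar x$, in the norm of uniform convergence on the unit ball. It concludes that $0$ lies in a certain hull of their union, which contains $\partial_\alpha g_0(\bar x)$. Our results show what such a condition can detect.

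COROLLARY 4.1. *Let $g_0$ be locally Hölder.*

(i) *$0\in\partial_\alpha g_0(x)$ for all $x$ outside a negligible set.*

(ii) *If $\partial_\alpha g_0$ is upper Hausdorff semicontinuous at a point $\bar x$, then $0\in\partial_\alpha g_0(\bar x)$.*

(iii) *The unconstrained local minimizers $x$ with $\partial_\alpha g_0(x)\ne\{0\}$ form a negligible set.*

Proof.

(i) Gauges are nonnegative, so this follows from Proposition 2.1.

(ii) The points in (i) are dense. By semicontinuity, $0$ is at distance zero from $\partial_\alpha g_0(\bar x)$, which is closed.

(iii) At a local minimizer $(g_0)_\alpha(x;\cdot)\ge0\ge(-g_0)_\alpha(x;\cdot)$. If (1) holds at $x$, both derivatives vanish. The only odd minorant of $0$ is $0$. ■

Thus, in our setting, the conclusion of the multiplier rule follows from its semicontinuity hypothesis whether or not $\bar x$ is optimal. Requiring a large subgradient does not single out minimizers either.

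COROLLARY 4.2. *Let $q\ne0$ be a gauge, so that $0$ is a global minimizer of $q$. There is a Hölder functional $g_0$ such that every $x$ outside a negligible set satisfies $\partial_\alpha g_0(x)=\partial_\alpha q(0)$ and is not a local minimizer of $g_0$.*

Proof. Apply Theorem 2.6 to the constant field $q=q_\alpha(0;\cdot)$. Choose $v$ with $q(v)>0$. By (1), outside a negligible set,

$$\liminf_{\lambda\downarrow0}\frac{g_0(x-\lambda v)-g_0(x)}{\lambda^\alpha}=-q(v)<0.\qquad■$$

For instance, the derivative $|v|^{1/2}$, found at the solution in [12, Example 3.4], can occur at almost every point of the line without any of these points being a local minimizer.

## References

[1] ALBERTI G. A Lusin type theorem for gradients. *J. Funct. Anal.* **100** (1991), 110–118.

[2] BEAUZAMY B., LAPRESTÉ J.-T. Modèles étalés des espaces de Banach. Hermann, Paris, 1984.

[3] BENYAMINI Y., LINDENSTRAUSS J. Geometric Nonlinear Functional Analysis, Vol. 1. Amer. Math. Soc., Providence, 2000.

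[4] BORWEIN J. M., MOORS W. B., WANG X. Generalized subdifferentials: a Baire categorical approach. *Trans. Amer. Math. Soc.* **353** (2001), 3875–3893.

[5] BRUNEL A., SUCHESTON L. On B-convex Banach spaces. *Math. Systems Theory* **7** (1974), 294–299.

[6] EKELAND I. On the variational principle. *J. Math. Anal. Appl.* **47** (1974), 324–353.

[7] HARDY G. H. Weierstrass's non-differentiable function. *Trans. Amer. Math. Soc.* **17** (1916), 301–325.

[8] IOFFE A. D. Typical convexity (concavity) of Dini–Hadamard upper (lower) directional derivatives of functions on separable Banach spaces. *J. Convex Anal.* **17** (2010), 1019–1032.

[9] LLORENTE J. G., NICOLAU A. Oscillation of Hölder continuous functions. arXiv:1301.4671.

[10] MARCHESE A., SCHIOPPA A. Lipschitz functions with prescribed blowups at many points. arXiv:1612.05280.

[11] MOZOLYAKO P., NICOLAU A. Oscillation of functions in the Hölder class. arXiv:1905.04911.

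[12] PHAN QUOC KHANH, NGUYEN THIEN LUAN. Hölder subgradients and applications in optimization. *Control and Cybernetics* **14** (1985), No. 4.

[13] PREISS D., ZAJÍČEK L. Directional derivatives of Lipschitz functions. *Israel J. Math.* **125** (2001), 1–27.

[14] ROSENTHAL H. P. Point-wise compact subsets of the first Baire class. *Amer. J. Math.* **99** (1977), 362–378.
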